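\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}[0,T]}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A pointwise maximum principle for coupled forward-backward stochastic
control systems driven by $G$-Brownian motion, beyond weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider a forward-backward control system driven by a
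non-degenerate $G$-Brownian motion, whose forward coefficients depend on the
scalar backward variable $Y$ but not on $Z$. The coefficients have bounded,
uniformly continuous derivatives, and the control domain is convex. For weakly
coupled systems, Li and Hu obtained a necessary condition for optimality in the
form of an integral inf-sup inequality over neighbourhoods of the set of
worst-case measures. We prove that the Hamiltonian inequality holds pointwise
under a single worst-case measure, and we compute the directional derivative of
the cost. Weak coupling is replaced by a less restrictive condition of Riccati
type, under which we also solve the state equation. In the scalar case this
condition gives the largest possible horizon in terms of the Lipschitz
constants, and it allows arbitrarily strong coupling under sign conditions.

\section{Introduction}

Peng's $G$-expectation \cite{P} describes volatility uncertainty through a
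non-dominated family $\cP$ of martingale laws. Backward stochastic differential
equations driven by the associated $G$-Brownian motion ($G$-BSDEs) were solved
by Hu, Ji, Peng and Song \cite{HJPS1,HJPS2}. They lead to the problem of
minimizing $J(u):=Y_0^u$ subject to
\begin{equation}\label{sys}
\left\{
\begin{array}{rl}
dX_t^u=&b(t,X_t^u,Y_t^u,u_t)dt+\sigma(t,X_t^u,Y_t^u,u_t)dB_t,\\
dY_t^u=&f(t,X_t^u,Y_t^u,Z_t^u,u_t)dt+Z_t^u\cdot dB_t+dK_t^u,\\
X_0^u=&x_0\in\R^n,\quad Y_T^u=\phi(X_T^u)\in\R,
\end{array}\right.
\end{equation}
where $K^u$ is a non-increasing $G$-martingale and $u$ takes values in a convex
set $U$. Given a control $u^*$, let $\cP^*$ be the set of its worst-case
measures, namely those $P\in\cP$ under which $K^{u^*}$ vanishes.

When $b$ and $\sigma$ are free of $Y$, Hu and Ji \cite{HJ} combined weak
convergence with a minimax theorem and obtained a maximum principle under one
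reference probability. For convex expectations and for Volterra equations, see
\cite{LH0,ZH}. The coupled equation was solved by Lu and Song \cite{LS} for
small $T$ and in a non-degenerate Markovian setting, and by Li \cite{Li} under a
weak coupling condition. Under weak coupling, and with one-dimensional state and
noise, Li and Hu \cite[Theorem 3.3]{LH} proved that an optimal control satisfies
\begin{equation}\label{LH}
\inf_{\delta>0}\ \sup_{P\in\cP^{*\delta}}
E_P\Big[\int_0^TH_v^P(t)\cdot(u_t-u_t^*)dt\Big]\ge0
\quad\text{for every admissible }u.
\end{equation}
Here $\cP^{*\delta}$ is the closed $\delta$-neighbourhood of $\cP^*$ in $\cP$
for the Prohorov metric, and $H_v^P$ is the gradient in the control of the
Hamiltonian, evaluated at the solution of the adjoint equation under $P$. The
measures in \eqref{LH} depend on $u$ and need not be worst-case measures. A
pointwise necessary condition is derived in \cite[Proposition 3.4]{LH} only for
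linear systems with deterministic coefficients and $f$ free of $z$, where the
adjoint processes do not depend on $P$.

We keep the regularity assumptions of \cite{LH}, allow $X$ and $B$ to have any
dimension, and replace weak coupling by the Riccati-type condition (A3) of
Section 2. Under these assumptions we prove the following.
\begin{itemize}
\item If $u^*$ is optimal, there is one $P_*\in\cP^*$ such that
\begin{equation}\label{MP}
H_v^{P_*}(t)\cdot(v-u_t^*)\ge0\quad\text{for all }v\in U,\quad
dt\times dP_*\text{-a.e.}
\end{equation}
The adjoint equation is the one of \cite{LH}, on the original space
(Theorem \ref{main}).
\item The left side of \eqref{LH} is the directional derivative of $J$, and it
equals a maximum over $\cP^*$ itself (Theorem \ref{deriv}).
\item The system \eqref{sys} is uniquely solvable (Theorem \ref{wp}).
\end{itemize}
Weak coupling implies (A3). For one-dimensional state and noise, (A3) holds
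whenever $T$ is less than an explicit function $T^*$ of the Lipschitz constants,
while for $T\ge T^*$ the state equation may have no solution. Under sign
conditions it holds for every horizon and every strength of coupling
(Propositions \ref{suff} and \ref{sharp}).

The obstacle to \eqref{MP} is that the expectation in \eqref{LH} is in general
neither concave nor upper semicontinuous in $P$ (Example \ref{ex}), so the
minimax theorem cannot be applied on $\cP^*$. We apply it to the linear
functionals obtained by weighting $P$ with its adjoint processes. A limit of
convex combinations of such functionals solves the adjoint equation with an
extra orthogonal martingale in its forward part. This martingale can be absorbed
by a change of measure that stays in $\cP$. Hence these functionals form a
convex compact set (Theorem \ref{key}), which is the main new step.

Several other ingredients come from earlier work. The use of a minimax theorem
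is from \cite{HJ}, duality under a well-chosen reference measure is from
\cite{Li}, and Lemma \ref{rem} adapts estimates of \cite{LH}. Our Riccati
equation is the characteristic BSDE of Ma, Wu, Zhang and Zhang \cite{MWZZ},
written in a general filtration. For $n=1$, (A3) is a form of their condition on
dominating ODEs; see \cite{HRT} for classical multi-dimensional versions. We
bound its solution by a viability argument in the spirit of \cite{BQRR}, and we
solve \eqref{sys} by a variant of the method of continuation \cite{HP}.

Section 2 contains the background and the assumptions. Section 3 treats the
adjoint equation and the state equation. The necessary conditions are proved in
Section 4, and their sufficiency under convexity in Section 5.

\section{Preliminaries and formulation of the control problem}

Vectors are columns, a dot denotes the Euclidean product of vectors or matrices,
and $a^j$ is the $j$-th column of a matrix $a$. Let
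$\Omega_T=C_0([0,T];\R^d)$, with canonical process $B$ and natural filtration
$(\cF_t)$. Fix a nonempty compact convex set $\Sigma$ of symmetric matrices with
$\underline\sigma^2I\le\gamma\le\bar\sigma^2I$ for $\gamma\in\Sigma$, where
$\underline\sigma>0$, and put $G(A)=\frac12\max_{\gamma\in\Sigma}\tr(\gamma A)$.
Let $\hE$ and $\hE_t$ be the $G$-expectation and its conditional version.

We use the usual spaces \cite{P,Li}, in any finite dimension. The space
$L_G^k(\Omega_t)$ is the completion of the bounded Lipschitz cylinder functions
$Lip(\Omega_t)$ under $(\hE|\xi|^k)^{1/k}$. The space $M_G^{j,k}$ is the
completion of the set $M_G^0$ of adapted step processes built from such
functions under $(\hE[(\int_0^T|\eta|^jdt)^{k/j}])^{1/k}$, and
$M_G^k=M_G^{k,k}$. The space $S_G^k$ is the completion of the bounded Lipschitz
cylinder processes under $(\hE\sup_t|\eta_t|^k)^{1/k}$.

\begin{theorem}[\cite{DHP}; \cite{DNS}, Proposition 3.5 and Remark 3.6]\label{rep}
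Let $\cP$ be the set of all laws under which $B$ is a martingale and
$d\langle B\rangle_t=\gamma_tdt$ with $\gamma_t\in\Sigma$. Then $\cP$ is convex
and weakly compact. For $\xi\in L_G^1(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is
continuous on $\cP$ and $\hE[\xi]=\max_{P\in\cP}E_P[\xi]$.
\end{theorem}

By the separation theorem, every linear functional on $L_G^1(\Omega_T)$
dominated by $\hE$ is therefore $E_P$ for some $P\in\cP$. We write
$\hE=\sup_{P\in\cP}E_P$ for all nonnegative random variables, and we take a
pathwise version of $\gamma$, common to all $P$.

The next statement combines Theorem 4.1 and Proposition 5.1 of \cite{HJPS1}, in
the form used in \cite{Li}, with Doob's inequality under $\hE$ \cite{STZ,Song}.
See \cite{HJPS2} for the formulation with $d>1$.

\begin{theorem}\label{gbsde}
Let $k_0>2$ and $\xi\in L_G^{k_0}(\Omega_T)$. Let $\psi(t,y,z)$ be uniformly
Lipschitz in $(y,z)$, with $\psi(\cdot,y,z)\in M_G^{1,k_0}$. Then
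\[
dY_t=\psi(t,Y_t,Z_t)dt+Z_t\cdot dB_t+dK_t,\qquad Y_T=\xi,
\]
has, for $2\le k<k_0$, a unique solution with $Y\in S_G^k$, $Z\in M_G^{2,k}$,
$K_T\in L_G^k(\Omega_T)$ and $K$ a non-increasing $G$-martingale starting from
$0$. If $Y'$ corresponds to data $(\xi',\psi')$ of the same kind and $2<k<k_0$,
then
\[
\hE\big[\sup_t|Y_t-Y'_t|^2\big]\le C\Big(\hE\Big[\Big(|\xi-\xi'|
+\int_0^T|(\psi-\psi')(t,Y_t,Z_t)|dt\Big)^k\Big]\Big)^{2/k}.
\]
\end{theorem}

Under a fixed $P\in\cP$ we work with the usual augmentation $(\cF_t^P)$ and with
c\`adl\`ag semimartingales. A local martingale $N$ is called \emph{orthogonal}
if $N_0=0$ and $[N,B]=0$. The set $Lip(\Omega_T)$ is dense in $L^2(P)$, and
$M_G^0$ is dense in the space $M_P^2$ of progressively measurable processes in
$L^2(dt\times dP)$. Let $S_P^2$ be the space of adapted c\`adl\`ag processes
with square integrable supremum.

We also use the following classical result \cite[Theorem 6.1]{EH}. Let
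$\xi\in L^2(P)$, and let $\psi(t,\nu)$ be progressively measurable and uniformly
Lipschitz in $\nu$, with $\psi(\cdot,0)\in M_P^2$. Then the equation
$d\mu=-\psi(t,\nu)dt+\nu\,dB+dN$, $\mu_T=\xi$, has a unique solution in
$S_P^2\times M_P^2\times S_P^2$ with $N$ orthogonal. It\^o's formula and Doob's
inequality give the standard estimate
\begin{equation}\label{cl}
|\mu_t|^2+E_P\Big[\int_t^T|\nu_s|^2ds\Big|\cF_t^P\Big]\le
CE_P\Big[|\xi|^2+\Big(\int_t^T|\psi(s,0)|ds\Big)^2\Big|\cF_t^P\Big].
\end{equation}

We now formulate the problem. Fix $\beta>2$ and a nonempty convex set
$U\subset\R^m$. Let $\cU$ be the set of $U$-valued elements of $M_G^{2,\beta}$.
The random coefficients $b,\sigma,f$ of \eqref{sys} are progressively
measurable, with values in $\R^n$, $\R^{n\times d}$ and $\R$, and $\phi$ is
$\cF_T$-measurable. An \emph{$L^k$-solution} of \eqref{sys} is a solution with
$X\in S_G^k$ and $(Y,Z,K)$ as in Theorem \ref{gbsde}. A control is
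\emph{optimal} if it minimizes $J(u)=Y_0^u$ over $\cU$. The first two
assumptions correspond to (H1), (H2) and (H4) of \cite{LH}.

\begin{description}
\item[(A1)] For each $(x,y,z,v)$, we have $b(\cdot,x,y,v)$,
$f(\cdot,x,y,z,v)\in M_G^{1,\beta}$, $\sigma(\cdot,x,y,v)\in M_G^{2,\beta}$ and
$\phi(x)\in L_G^\beta(\Omega_T)$.
\item[(A2)] The coefficients are differentiable in $(x,y,z,v)$. There are
constants $L_1,L_4\ge0$ and $L_2,L_3>0$ such that, for $v\in U$,
\[
|b_x|,|\sigma_x|,|f_y|,|f_z|\le L_1,\quad |b_y|,|\sigma_y|\le L_2,\quad
|f_x|,|\phi_x|\le L_3,\quad |b_v|,|\sigma_v|,|f_v|\le L_4.
\]
For $v\in U$, these derivatives have a common modulus of continuity $\rho$ in
$(x,y,z,v)$, independent of $(t,\omega)$. We take $\rho$ bounded and
nondecreasing.
\end{description}

Given values of $b_x,b_y,\sigma_x,\sigma_y,f_x,f_y,f_z$, a vector $w\in\R^n$ and
a unit vector $e\in\R^n$, set
\begin{gather*}
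A_0(w)=b_x+b_yw^\top,\qquad A_j(w)=\sigma_x^j+\sigma_y^jw^\top\quad(1\le j\le d),\\
F(w)=A_0(w)^\top w-f_x-f_yw-\sum_{j=1}^df_{z_j}A_j(w)^\top w,\\
S(w,e)=(A_1(w)e,\dots,A_d(w)e)\in\R^{n\times d},\qquad \Pi_e=I-ee^\top.
\end{gather*}

\begin{description}
\item[(A3)] There are Lipschitz functions $c:[0,T]\to\R^n$ and
$R:[0,T]\to(0,\infty)$ such that, for a.e.\ $t$, every unit vector $e$ and
$w=c(t)+R(t)e$,
\begin{equation}\label{bar}
\begin{gathered}
|\phi_x-c(T)|\le R(T),\\
R'(t)+e\cdot\big(c'(t)+F(w)\big)+R(t)\,G\big(S(w,e)^\top\Pi_eS(w,e)\big)\le0.
\end{gathered}
\end{equation}
Here $\phi_x$ is evaluated at any point, the derivatives of $(b,\sigma)$ at any
$(t,\omega,x,y,v)$, and those of $f$ at any $(t,\omega,x',y',z',v')$, with
$v,v'\in U$.
\end{description}

If $n=1$, then $\Pi_e=0$. With $\underline w=c-R$ and $\bar w=c+R$, condition
\eqref{bar} becomes
\begin{equation}\label{bar1}
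\underline w(T)\le\phi_x\le\bar w(T),\qquad
\bar w'+F(\bar w)\le0\le\underline w'+F(\underline w),
\end{equation}
where $F(w)=-f_x+(b_x-f_y-f_z\cdot\sigma_x)w+(b_y-f_z\cdot\sigma_y)w^2$. For
comparison, the weak coupling condition of \cite{LH}, stated there for $n=d=1$,
is
\begin{equation}\label{W}
8(L_2L_3)^2T(1+T)\big[T+4\bar\sigma^2+2\bar\sigma^2T(1+2L_1+2\bar\sigma^2L_1^2)\big]
e^{\vartheta}<1,
\end{equation}
where
$\vartheta=T+2L_1T+(32\bar\sigma^2+8\underline\sigma^{-2})L_1^2T+8L_1^2T^2$.
Since this inequality is strict, taking $L_2,L_3>0$ is no restriction.

\begin{proposition}\label{suff}
Suppose (A2) holds. Then (A3) holds in each of the following cases.
\begin{description}
\item[(i)] $n=d=1$ and
\[
T<T^*:=\int_{L_3}^\infty\frac{dw}{L_3+(2L_1+L_1^2)w+L_2(1+L_1)w^2}.
\]
Moreover, \eqref{W} implies $T<T^*$.
\item[(ii)] $n=1$, $\phi_x\ge0$, $f_x\le0$ and $b_y-f_z\cdot\sigma_y\le0$, with
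the derivatives evaluated as in (A3).
\item[(iii)] $n,d$ are arbitrary and $L_2L_3\le\delta_0$, for a certain
$\delta_0=\delta_0(T,L_1,\bar\sigma,n,d)>0$.
\end{description}
\end{proposition}

\begin{proof}
(i) Put $a_1=2L_1+L_1^2$ and $a_2=L_2(1+L_1)$, so that
$|F(w)|\le L_3+a_1|w|+a_2w^2$. Take $c=0$ and
\begin{equation}\label{ode}
-R'=L_3+a_1R+a_2R^2,\qquad R(T)=L_3.
\end{equation}
This solution is finite exactly for $t>T-T^*$, which proves the first claim.

The integral form of \eqref{ode} shows that $R(T-s)\le y(s)$ for $s\le T$, where
$y'=a_1y+a_2y^2$ and $y(0)=L_3(1+T)$. Solving for $y$, we see that $T<T^*$ as
soon as
\[
Q:=L_2L_3(1+L_1)(1+T)Te^{a_1T}<1.
\]
We have $8L_1^2T^2\ge2L_1T-\frac18$ and
$32\bar\sigma^2+8\underline\sigma^{-2}\ge2+7\bar\sigma^{-2}$. Hence
\[
e^\vartheta\ge e^{-1/8}(1+T)e^{2a_1T}(1+7\bar\sigma^{-2}L_1^2T).
\]
Also $(T+4\bar\sigma^2)(1+7\bar\sigma^{-2}L_1^2T)\ge T+28L_1^2T\ge
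T(1+L_1)^2/2$. So the left side of \eqref{W} is at least $4e^{-1/8}Q^2$, and
\eqref{W} gives $Q<1$.

(ii) Here $F(0)\ge0$, and $F(w)\le C(1+w)$ for $w\ge0$. In \eqref{bar1} take
$\underline w=0$ and $-\bar w'=C(1+\bar w)$, $\bar w(T)=L_3$.

(iii) Take $c=0$. The terms other than $R'$ in the second line of \eqref{bar}
add up to at most $C(L_3+R+L_2R^2+L_2^2R^3)$, with $C=C(L_1,\bar\sigma,n,d)$.
Thus $R=L_3y$ works if $-y'=C(1+y+\delta_0y^2+\delta_0^2y^3)$, $y(T)=1$. For
small $\delta_0$ this equation has a solution on $[0,T]$.
\end{proof}

\section{The adjoint equation and solvability of the control system}

With $(c,R)$ as in (A3), set $M=(\max_t(|c(t)|+R(t))+L_3T)e^{L_1T}$. By a
\emph{regular family} we mean progressively measurable processes
$b_x,b_y,\sigma_x,\sigma_y,f_x,f_y,f_z$ and an $\cF_T$-measurable $\phi_x$ that
obey the bounds in (A2) and satisfy \eqref{bar} for some pair $(c,R)$ with
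$|c|+R\le M$. In this section the constants $C$ depend only on
$T,n,d,\beta,\underline\sigma,\bar\sigma,M$ and the $L_i$. In particular they do
not depend on $P$.

Fix a regular family and $P\in\cP$. For $(l,p,r)\in\R\times\R^n\times
\R^{n\times d}$, define the linear expressions
\[
H_x(l,p,r)=b_x^\top p+\sum_{j=1}^d(\sigma_x^j)^\top r^j-f_xl,\qquad
H_y(l,p,r)=b_y\cdot p+\sigma_y\cdot r-f_yl.
\]
The adjoint equation under $P$ is
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
dl_t=H_y(l_t,p_t,r_t)dt-l_t(\gamma_t^{-1}f_z)\cdot dB_t,\\
dp_t=-H_x(l_t,p_t,r_t)dt+q_tdB_t+dN_t,\qquad r_t:=q_t\gamma_t,\\
l_0=1,\quad p_T=\phi_xl_T,
\end{array}\right.
\end{equation}
with $N$ orthogonal. For $n=d=1$ it is the equation used in \cite{LH}. Put
\[
g(w,\nu)=F(w)+\sum_{j=1}^dA_j(w)^\top(\nu\gamma)^j-\nu f_z,\qquad
\nu\in\R^{n\times d}.
\]
Suppose $l>0$ solves the first equation of \eqref{adj}, and define
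$\mu,\kappa,\nu,N'$ by
\begin{equation}\label{ans}
p=\mu l,\qquad r=\kappa l,\qquad \kappa=\nu\gamma-\mu f_z^\top,\qquad dN=l\,dN'.
\end{equation}
Direct substitution gives
\begin{equation}\label{gid}
g(\mu,\nu)=H_x(1,\mu,\kappa)+\mu H_y(1,\mu,\kappa)-\nu f_z.
\end{equation}
By It\^o's formula and \eqref{gid}, the second equation of \eqref{adj} is then
equivalent to
\begin{equation}\label{ric}
d\mu_t=-g(\mu_t,\nu_t)dt+\nu_tdB_t+dN'_t,
\end{equation}
and the first one reads
\begin{equation}\label{lexp}
dl_t=l_t\big[H_y(1,\mu_t,\kappa_t)dt-(\gamma_t^{-1}f_z)\cdot dB_t\big].
\end{equation}

\begin{lemma}\label{lric}
For a regular family, equation \eqref{ric} has a solution with $\mu_T=\phi_x$,
$|\mu|\le M$, $\nu\in M_P^2$ and $N'\in S_P^2$ orthogonal.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the projection onto the ball with centre $c(t)$ and radius
$R(t)$. For a bounded adapted c\`adl\`ag process $\eta$, let $\mu=\Phi(\eta)$
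solve the BSDE with generator $g(\pi_t\eta_t,\nu)$ and terminal value $\phi_x$.
By \eqref{cl},
\[
|\mu_t|^2+E_P\Big[\int_t^T|\nu|^2ds\Big|\cF_t^P\Big]\le C.
\]
Write $\|\eta\|_t=\|\sup_{s\ge t}|\eta_s|\|_{L^\infty(P)}$. For $|w|,|w'|\le M$
we have $|g(w,\nu)-g(w',\nu)|\le C(1+|\nu|)|w-w'|$. Applying \eqref{cl} to a
difference of solutions, and then the Cauchy--Schwarz inequality in $ds$, gives
\[
\|\Phi(\eta)-\Phi(\eta')\|_t^2\le C\int_t^T\|\eta-\eta'\|_s^2ds.
\]
So some power of $\Phi$ is a contraction, and $\Phi$ has a fixed point $\mu$. It
remains to show that $|\mu-c|\le R$.

The function $\Psi(x,R)=\frac13((|x|-R)^+)^3$ is $C^2$ on
$\R^n\times(0,\infty)$ and convex in $x$. Apply It\^o's formula to
$\Psi(\mu_t-c(t),R(t))$. By convexity and orthogonality, the second order and
jump terms coming from $N'$ are nonnegative. Put $\delta=(|\mu-c|-R)^+$. Where
$\delta>0$, let $e=(\mu-c)/|\mu-c|$, $w=\pi_t\mu=c+Re$ and $S=S(w,e)$. The
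remaining drift vanishes where $\delta=0$, and elsewhere it equals
\begin{equation}\label{drift}
-\delta^2\big[R'+e\cdot(c'+g(w,\nu))\big]+\delta\,e^\top\nu\gamma\nu^\top e
+\frac{\delta^2}{2(R+\delta)}\tr(\nu^\top\Pi_e\nu\gamma).
\end{equation}
Splitting $\nu=\Pi_e\nu+ee^\top\nu$ and using Young's inequality, we get
\begin{align*}
e\cdot g(w,\nu)&\le e\cdot F(w)+\tr(S^\top\Pi_e\nu\gamma)+C|\nu^\top e|\\
&\le e\cdot F(w)+\frac{\tr(\nu^\top\Pi_e\nu\gamma)}{2(R+\delta)}
+(R+\delta)G(S^\top\Pi_eS)+C|\nu^\top e|.
\end{align*}
By \eqref{bar}, the expression \eqref{drift} is therefore at least
\[
-C\delta^3-C\delta^2|\nu^\top e|+\underline\sigma^2\delta|\nu^\top e|^2
\ge-C'\delta^3.
\]
Since $\delta_T=0$, we obtain $E_P[\delta_t^3]\le3C'\int_t^TE_P[\delta_s^3]ds$.
Thus $\delta=0$.
\end{proof}

The next estimate is stated on a random interval, because it will also be used
in a localization argument.

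\begin{lemma}\label{mom}
Fix a regular family and a stopping time $\tau\le T$. Let $(l,p,q,N)$ satisfy
the two differential equations of \eqref{adj} on $[0,\tau]$, with
$\int_0^\tau|q|^2dt<\infty$ and $N$ an orthogonal local martingale. Suppose
$l>0$ and $|p|\le Ml$ there. Then for all $j\in\R$ and all stopping times
$\theta\le\tau$,
\[
E_P\Big[\sup_{\theta\le s\le\tau}(l_s/l_\theta)^j\Big|\cF_\theta^P\Big]\le C_j,
\qquad
E_P\Big[\int_\theta^\tau|r_s|^2ds\Big|\cF_\theta^P\Big]\le Cl_\theta^2.
\]
\end{lemma}

\begin{proof}
The process $\mu=p/l$ is bounded by $M$ and solves \eqref{ric} on $[0,\tau]$,
with $|g(\mu,\nu)|\le C(1+|\nu|)$. It\^o's formula for $|\mu|^2$ and
localization give $E_P[\int_\theta^\tau|\nu|^2ds|\cF_\theta^P]\le C$ for all
$\theta\le\tau$. The energy inequality \cite{K} then gives
\[
E_P\Big[\Big(\int_\theta^\tau|\nu|^2ds\Big)^i\Big|\cF_\theta^P\Big]\le i!\,C^i,
\qquad i\ge1.
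\]
As $|\nu|\le\epsilon|\nu|^2+\epsilon^{-1}$ for every $\epsilon>0$, each
conditional exponential moment of $\int_\theta^\tau|\nu|ds$ is bounded. In
\eqref{lexp} the drift rate is at most $C(1+|\nu|)$ in absolute value and the
diffusion rate is bounded. The first estimate follows from the exponential
formula for $l$ and the inequalities of H\"older and Doob. The second follows
from $|r|\le Cl(1+|\nu|)$.
\end{proof}

For data $D=(\xi,\alpha,\varsigma,\varphi)$ with values in
$\R\times\R^n\times\R^{n\times d}\times\R$, put
\[
|D|=|\xi|+\int_0^T(|\alpha|+|\varphi|)dt+\Big(\int_0^T|\varsigma|^2dt\Big)^{1/2},
\]
and consider the linear system
\begin{equation}\label{lin}
\left\{
\begin{array}{rl}
d\hat X=&(b_x\hat X+b_y\hat Y+\alpha)dt
+\sum_j(\sigma_x^j\hat X+\sigma_y^j\hat Y+\varsigma^j)dB^j,\\
d\hat Y=&(f_x\cdot\hat X+f_y\hat Y+f_z\cdot\hat Z+\varphi)dt+\hat Z\cdot dB+d\hat K,\\
\hat X_0=&0,\quad\hat Y_T=\phi_x\cdot\hat X_T+\xi.
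\end{array}\right.
\end{equation}

\begin{lemma}\label{dual}
For a regular family, \eqref{adj} has a unique solution with $l,p,N\in S_P^2$
and $q\in M_P^2$. It satisfies $l>0$ and $|p|\le Ml$.

Moreover, let \eqref{lin} hold with $\hat X,\hat Y\in S_P^2$,
$\hat Z\in M_P^2$, $|D|\in L^2(P)$, and $\hat K$ continuous with total variation
in $L^2(P)$. Then
\begin{equation}\label{du}
l_t\hat Y_t-p_t\cdot\hat X_t=E_P\Big[l_T\xi+\int_t^T(p\cdot\alpha+r\cdot\varsigma
-l\varphi)ds-\int_t^Tl\,d\hat K\Big|\cF_t^P\Big].
\end{equation}
\end{lemma}

\begin{proof}
Take $\mu$ from Lemma \ref{lric}. Define $l$ by \eqref{lexp} with $l_0=1$, and
$(p,r,N)$ by \eqref{ans}. This is a solution, and Lemma \ref{mom} gives its
integrability.

Let $(\tilde l,\tilde p,\tilde q,\tilde N)$ be another solution. Set
$\Delta=\tilde p-\mu\tilde l\in S_P^2$ and $\zeta=\tilde r-\kappa\tilde l$. By
It\^o's formula and \eqref{gid},
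\[
d\Delta=-\Big[A_0(\mu)^\top\Delta+\sum_{j=1}^dA_j(\mu)^\top\zeta^j\Big]dt
+\zeta\gamma^{-1}dB+d\tilde N-\tilde l\,dN',\qquad\Delta_T=0.
\]
The coefficients are bounded. It\^o's formula for $|\Delta|^2$, localization and
Gronwall's inequality give $\Delta=0$, and then $\zeta=0$. So $\tilde l$ solves
\eqref{lexp}, which proves uniqueness.

Finally, $d(l\hat Y-p\cdot\hat X)$ equals
$(l\varphi-p\cdot\alpha-r\cdot\varsigma)dt+l\,d\hat K$ plus the differential of
a local martingale. The latter is a martingale by the
Burkholder--Davis--Gundy inequality, and \eqref{du} follows.
\end{proof}

\begin{theorem}\label{wp}
Suppose (A1)--(A3) hold. For each $u\in\cU$, system \eqref{sys} has a unique
$L^2$-solution, and it is an $L^k$-solution for every $k\in[2,\beta)$. For such
$k$ and $u,u'\in\cU$,
\begin{equation}\label{stab}
\hE\big[\sup_t|X_t^u-X_t^{u'}|^k\big]+\sup_t\hE\big[|Y_t^u-Y_t^{u'}|^k\big]
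\le C\hE\Big[\Big(\int_0^T|u_t-u'_t|^2dt\Big)^{k/2}\Big].
\end{equation}
\end{theorem}

\begin{proof}
Call $(\alpha,\varsigma)$ an input if $\alpha\in M_G^{1,k}$ and
$\varsigma\in M_G^{2,k}$ for all $k<\beta$. For $\tau\in[0,T]$, let
$\mathbf S_\tau(u,\alpha,\varsigma)$ be the system \eqref{sys} with $b,\sigma$
replaced by $I_{[\tau,T]}b+\alpha$ and $I_{[\tau,T]}\sigma+\varsigma$.

\emph{Step 1: an a priori estimate.} For $i=1,2$, let $(X^i,Y^i,Z^i,K^i)$ be an
$L^k$-solution of $\mathbf S_\tau(u^i,\alpha^i,\varsigma^i)$, and denote
differences by hats. They satisfy \eqref{lin}, where the coefficients are the
derivatives averaged along the segment joining the two arguments, and
\[
|D|\le\int_0^T|\hat\alpha|dt+\Big(\int_0^T|\hat\varsigma|^2dt\Big)^{1/2}
+C\Big(\int_0^T|\hat u|^2dt\Big)^{1/2}.
\]
These coefficients form a regular family. Indeed, the left sides in \eqref{bar}
are convex in $\phi_x$, convex in the derivatives of $(b,\sigma)$ when those of
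$f$ are fixed, and affine in the derivatives of $f$ when the others are fixed.
So \eqref{bar} is preserved by averaging on $[\tau,T]$. On $[0,\tau)$ we have
$S=0$ and $F(w)=-f_x-f_yw$. There we redefine $c=c(\tau)$ and let $R$ solve
$-R'=L_3+L_1(|c(\tau)|+R)$. The bound $|c|+R\le M$ holds by the choice of $M$.

Fix $t$ and $P_0\in\cP$. The sublinear functional
$\xi\mapsto E_{P_0}[\hE_t[\xi]]$ on $L_G^1(\Omega_T)$ is dominated by $\hE$ and
vanishes at $K_T^1-K_t^1$. By the Hahn--Banach theorem it dominates a linear
functional vanishing at $K_T^1-K_t^1$, which is $E_P$ for some $P\in\cP$. Then
$E_P=E_{P_0}$ on $L_G^1(\Omega_t)$, and $K^1$ is $P$-a.s.\ constant on $[t,T]$.
Hence $-\int_t^Tl\,d\hat K=\int_t^Tl\,dK^2\le0$. By \eqref{du} and Lemma
\ref{mom},
\[
\hat Y_t\le M|\hat X_t|+C\big(E_P[|D|^2|\cF_t^P]\big)^{1/2},\qquad P\text{-a.s.}
\]
It follows that
\[
E_{P_0}\big[((\hat Y_t-M|\hat X_t|)^+)^k\big]
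=E_P\big[((\hat Y_t-M|\hat X_t|)^+)^k\big]\le C\hE[|D|^k].
\]
Exchange the two solutions and take the supremum over $P_0$. This gives
$\hE|\hat Y_t|^k\le C\hE|\hat X_t|^k+C\hE|D|^k$. The forward equation gives
\[
\hE\big[\sup_{s\le t}|\hat X_s|^k\big]\le C\hE|D|^k
+C\int_0^t\big(\hE|\hat X_s|^k+\hE|\hat Y_s|^k\big)ds.
\]
By Gronwall's inequality,
\begin{equation}\label{ap}
\hE\big[\sup_t|\hat X_t|^k\big]+\sup_t\hE|\hat Y_t|^k\le C\hE|D|^k,
\end{equation}
with $C$ independent of $\tau$ and of $k\in[2,\beta)$. This proves \eqref{stab}
and the uniqueness of $(X,Y)$. The semimartingale decomposition of $Y$ then
determines $(Z,K)$.

\emph{Step 2: existence.} Fix $u$. Call $\tau$ good if, for every input,
$\mathbf S_\tau(u,\alpha,\varsigma)$ has a solution that is an $L^k$-solution
for all $k\in[2,\beta)$. By Theorem \ref{gbsde}, $T$ is good.

Let $\tau$ be good, let $0\le\tau'<\tau$, and put $\chi=I_{[\tau',\tau)}$. For
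$(x,y)\in\bigcap_{k<\beta}M_G^k$, set $\Phi(x,y)=\chi(X,Y)$, where $(X,Y,Z,K)$
solves
\[
\mathbf S_\tau\big(u,\ \alpha+\chi b(\cdot,x,y,u),\
\varsigma+\chi\sigma(\cdot,x,y,u)\big).
\]
By \eqref{ap},
\[
\|\Phi(x,y)-\Phi(x',y')\|_{M_G^k}^k\le C(\tau-\tau')\|(x-x',y-y')\|_{M_G^k}^k.
\]
If $C(\tau-\tau')\le1/2$, the Picard iterates converge in all these spaces to a
fixed point. It yields a solution of $\mathbf S_{\tau'}(u,\alpha,\varsigma)$, so
$\tau'$ is good. After finitely many steps, $0$ is good.
\end{proof}

The horizon in Proposition \ref{suff}(i) cannot be enlarged.

\begin{proposition}\label{sharp}
Let $n=d=1$, let $L_1\ge0$ and $L_2,L_3>0$, and let $T\ge T^*$. There are
coefficients satisfying (A1) and (A2) with these constants for which
\eqref{sys}, with $x_0=1$, has no $L^2$-solution for any control.
\end{proposition}

\begin{proof}
Put $t_0=T-T^*$, $\phi=L_3x$, and
\[
b=\sigma=(L_1x+L_2y)I_{[t_0,T]}(t),\qquad f=-(L_3x+L_1y+L_1z)I_{[t_0,T]}(t).
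\]
Suppose a solution exists. Choose $P\in\cP$ with $E_P[K_T]=\hE[K_T]=0$, so that
$K=0$ $P$-a.s. For $t>t_0$, the solution $R$ of \eqref{ode} solves \eqref{ric}
on $[t,T]$ with $\nu=0$ and $N'=0$. Thus \eqref{lexp} and \eqref{ans} define a
solution of the adjoint equation on $[t,T]$ with $l_t=1$. The computation
leading to \eqref{du}, with $D=0$, gives $Y_t=R(t)X_t$. Since $R(t)\to\infty$ as
$t\downarrow t_0$, continuity forces $X_{t_0}=0$. But $X_{t_0}=1$.
\end{proof}

\section{Necessary conditions for optimality}

Assume (A1)--(A3). Fix $u^*\in\cU$, not necessarily optimal, with state
$(X^*,Y^*,Z^*,K^*)$. From now on $b_x,\dots,f_v,\phi_x$ denote the derivatives
along this state and control. The derivatives in $(x,y,z)$ form a regular
family. Let $(l^P,p^P,q^P,N^P)$ be the solution of \eqref{adj} under $P$, and
let $r^P=q^P\gamma$. The Hamiltonian is
\[
H(t,x,y,z,l,p,q,v)=p\cdot b(t,x,y,v)+(q\gamma_t)\cdot\sigma(t,x,y,v)-lf(t,x,y,z,v).
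\]
Let $H_v^P(t)$ be its gradient in $v$ at
$(t,X_t^*,Y_t^*,Z_t^*,l_t^P,p_t^P,q_t^P,u_t^*)$, and set
\[
\cP^*=\{P\in\cP:E_P[K_T^*]=0\},\qquad
\cL_P(u)=E_P\Big[\int_0^TH_v^P(t)\cdot(u_t-u_t^*)dt\Big].
\]
The set $\cP^*$ is nonempty by Theorem \ref{rep}, and $K^*$ vanishes under each
of its elements.

Let $\mathbb D=L_G^2(\Omega_T)\times M_G^2\times M_G^2\times M_G^2$ be the
Banach space of data $D=(\xi,\alpha,\varsigma,\varphi)$. Define
\[
\Lambda_P(D)=E_P\Big[l_T^P\xi+\int_0^T(p^P\cdot\alpha+r^P\cdot\varsigma
-l^P\varphi)dt\Big].
\]
By Lemma \ref{mom},
\begin{equation}\label{bd}
|\Lambda_P(D)|\le C\|D\|_P,\qquad
\|D\|_P^2:=E_P\Big[\xi^2+\int_0^T(|\alpha|^2+|\varsigma|^2+\varphi^2)dt\Big].
\end{equation}
For $u\in\cU$ and $h=u-u^*$, put $D^u=(0,b_vh,\sigma_vh,f_v\cdot h)$. Then
$\cL_P(u)=\Lambda_P(D^u)$.

\begin{lemma}\label{qc}
Suppose (A1)--(A3) hold. Then $b_x,b_y,\sigma_x,\sigma_y,f_x,f_y,f_z\in M_G^2$
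and $\phi_x\in L_G^2(\Omega_T)$. Also $D^u\in\mathbb D$ for every $u\in\cU$.
\end{lemma}

\begin{proof}
By (A1) and Lipschitz continuity, substituting processes of $M_G^2$ and an
admissible control into $b$, $\sigma$ or $f$ gives an element of $M_G^1$. For
$h\in M_G^2$, approximation by bounded processes shows that
\begin{equation}\label{ui}
\lim_{a\to\infty}\hE\Big[\int_0^T|h|^2I_{\{|h|>a\}}dt\Big]=0.
\end{equation}
By truncation, an element of $M_G^1$ dominated by $C(1+|h|)$ therefore lies in
$M_G^2$. This applies to the difference quotients of $b,\sigma,f$ in the
coordinate directions of $(x,y,z)$, and in the direction $h=u-u^*$ of the
control. The former converge uniformly by (A2). The latter, with step
$\varepsilon$, have error at most $C\rho(\varepsilon|h|)|h|$, which tends to $0$
in $M_G^2$ by \eqref{ui}. The argument for $\phi_x$ is the same.
\end{proof}

\begin{theorem}\label{key}
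Suppose (A1)--(A3) hold. Then $\mathbb K=\{\Lambda_P:P\in\cP\}$ and
$\mathbb K^*=\{\Lambda_P:P\in\cP^*\}$ are convex, weak$^*$ compact subsets of
the dual of $\mathbb D$. Moreover,
\begin{equation}\label{face}
\mathbb K^*=\{\Lambda\in\mathbb K:\Lambda(K_T^*,0,0,0)=0\}.
\end{equation}
\end{theorem}

\begin{proof}
Identity \eqref{face} holds because $l_T^P>0$ and $K_T^*\le0$. The set
$\mathbb K$ is bounded by \eqref{bd}. By the Banach--Alaoglu theorem, it
suffices to show that every $\Lambda$ in the weak$^*$ closed convex hull of
$\mathbb K$ belongs to $\mathbb K$.

\emph{Step 1: representation of $\Lambda$.} Take a net of convex combinations
$\sum_ia_i\Lambda_{P_i}$ converging to $\Lambda$. Along a subnet, the measures
$\sum_ia_iP_i$ converge weakly to some $P\in\cP$. We have
$\sum_ia_i\|D\|_{P_i}\le\|D\|_{\sum_ia_iP_i}$. Hence \eqref{bd} and Theorem
\ref{rep} give $|\Lambda(D)|\le C\|D\|_P$. By the Riesz theorem there are
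$\lambda\in L^2(P)$ and $\bar l,\bar p,\bar r\in M_P^2$ with
\begin{equation}\label{riesz}
\Lambda(D)=E_P\Big[\lambda\xi+\int_0^T(\bar p\cdot\alpha+\bar r\cdot\varsigma
-\bar l\varphi)dt\Big].
\end{equation}
Write $\bar H_x=H_x(\bar l,\bar p,\bar r)$ and
$\bar H_y=H_y(\bar l,\bar p,\bar r)$.

\emph{Step 2: equations for $\bar l$ and $\bar p$.} Take $y_0\in\R$ and
$\alpha,\varsigma,\varphi,z\in M_G^0$, and put
\[
x_t=\int_0^t\alpha\,ds+\int_0^t\varsigma\,dB,\qquad
y_t=y_0+\int_0^t\varphi\,ds+\int_0^tz\cdot dB.
\]
Then $(x,y,z,0)$ solves \eqref{lin} with the data
\[
D=\big(y_T-\phi_x\cdot x_T,\ \alpha-b_xx-b_yy,\ \varsigma-\sigma_xx-\sigma_yy,\
\varphi-f_x\cdot x-f_yy-f_z\cdot z\big).
\]
The coefficients are bounded, so $D\in\mathbb D$ by Lemma \ref{qc}. By
\eqref{du}, $\Lambda_Q(D)=y_0$ for every $Q\in\cP$. Therefore $\Lambda(D)=y_0$,
that is,
\begin{equation}\label{weak}
E_P\Big[\lambda(y_T-\phi_x\cdot x_T)+\int_0^T\big(\bar p\cdot\alpha
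+\bar r\cdot\varsigma-\bar l\varphi+\bar lf_z\cdot z-\bar H_x\cdot x
-\bar H_yy\big)dt\Big]=y_0.
\end{equation}
Define two elements of $S_P^2$ by
\[
l'_t=E_P\Big[\lambda-\int_t^T\bar H_yds\Big|\cF_t^P\Big],\qquad
p'_t=E_P\Big[\phi_x\lambda+\int_t^T\bar H_xds\Big|\cF_t^P\Big].
\]
By the Kunita--Watanabe decomposition, there are $\theta,r'\in M_P^2$ and
orthogonal martingales $\bar N^0,\bar N$ such that
\[
dl'=\bar H_ydt+(\gamma^{-1}\theta)\cdot dB+d\bar N^0,\qquad
dp'=-\bar H_xdt+r'\gamma^{-1}dB+d\bar N.
\]
It\^o's formula for $l'y-p'\cdot x$ turns \eqref{weak} into
\[
y_0(E_P[l'_0]-1)+E_P\int_0^T\big[(\bar p-p')\cdot\alpha+(\bar r-r')\cdot\varsigma
+(l'-\bar l)\varphi+(\theta+\bar lf_z)\cdot z\big]dt=0.
\]
By density, $E_P[l'_0]=1$, and $\bar l=l'$, $\bar p=p'$, $\bar r=r'$,
$\theta=-\bar lf_z$ hold $dt\times dP$-a.e. Taking $l',p'$ as the versions of
$\bar l,\bar p$, we obtain
\begin{equation}\label{relax}
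\left\{
\begin{array}{l}
d\bar l=\bar H_ydt-\bar l(\gamma^{-1}f_z)\cdot dB+d\bar N^0,\\
d\bar p=-\bar H_xdt+\bar r\gamma^{-1}dB+d\bar N,\\
E_P[\bar l_0]=1,\quad\bar l_T=\lambda,\quad\bar p_T=\phi_x\bar l_T.
\end{array}\right.
\end{equation}
This differs from \eqref{adj} by the martingale $\bar N^0$ and the possibly
random initial value.

\emph{Step 3: positivity.} By Lemmas \ref{mom} and \ref{dual}, there is $C\ge1$
such that, for all $Q\in\cP$,
\[
|p^Q|\le Ml^Q,\qquad E_Q[l_T^Q|\cF_t^Q]\le Cl_t^Q,\qquad E_Q[1/l_T^Q]\le C.
\]
Note that $2\zeta-l\zeta^2\le1/l$ for $l>0$. Hence, for $\alpha,\varphi\in M_G^0$
and $\zeta\in Lip(\Omega_T)$,
\begin{gather*}
\Lambda_Q(0,\alpha,0,M|\alpha|)\le0,\qquad
\Lambda_Q\Big(\int_0^T|\varphi|dt,0,0,C|\varphi|\Big)\le0,\\
2E_Q[\zeta]-\Lambda_Q(\zeta^2,0,0,0)\le C.
\end{gather*}
These inequalities are affine and continuous in the pair $(Q,\Lambda_Q)$, so
they hold for $(P,\Lambda)$. By \eqref{riesz} and bounded approximation, they
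extend to bounded progressively measurable $\alpha,\varphi$ and bounded
measurable $\zeta$.

Taking $\zeta=aI_{\{\lambda\le0\}}$ and $a\to\infty$ shows that $\lambda>0$
$P$-a.s. The first two inequalities give
\[
|\bar p_t|\le M\bar l_t,\qquad E_P[\lambda|\cF_t^P]\le C\bar l_t
\]
almost everywhere. By right continuity and the terminal conditions, both hold
a.s.\ for all $t\in[0,T]$. A martingale with strictly positive terminal value
has a strictly positive infimum. Hence $\inf_t\bar l_t>0$ $P$-a.s.

\emph{Step 4: change of measure.} Let $l$ be the positive continuous solution of
\[
dl=l\big[(\bar H_y/\bar l)dt-(\gamma^{-1}f_z)\cdot dB\big],\qquad l_0=1,
\]
and put
\[
\Gamma=\bar l/l,\qquad p=\bar p/\Gamma,\qquad r=\bar r/\Gamma,\qquad
q=r\gamma^{-1}.
\]
By \eqref{relax} and It\^o's formula, $d\Gamma=l^{-1}d\bar N^0$. So $\Gamma$ is
a local martingale with $\inf_t\Gamma_t>0$, $E_P[\Gamma_0]=1$ and
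$[\Gamma,B]=0$. By linearity, $\bar H_y=\Gamma H_y(l,p,r)$ and
$\bar H_x=\Gamma H_x(l,p,r)$. In particular $l$ satisfies the first equation of
\eqref{adj}. Also $|p|\le Ml$, $p_T=\phi_xl_T$ and $\int_0^T|q|^2dt<\infty$.

Let $\tau\le T$ be a stopping time such that $\Gamma_{\cdot\wedge\tau}$ is a
martingale, and define $dP^\tau=\Gamma_\tau dP$. This probability is equivalent
to $P$. Since $[\Gamma,B]=0$, Girsanov's theorem shows that $B$ is a
$P^\tau$-martingale with unchanged quadratic variation. Thus $P^\tau\in\cP$.

Put $V_t=\int_0^tH_x(l,p,r)ds$. The process
\[
\Gamma_t(p_t+V_t)=\bar p_t+\int_0^t\bar H_xds+\int_0^tV\,d\Gamma
\]
is a $P$-local martingale. Hence $p+V$ is a $P^\tau$-local martingale on
$[0,\tau]$. Moreover, $\bar p=\Gamma p$ and $[\Gamma,B]=0$ give
$\bar r^jdt=d[\bar p,B^j]=\Gamma_-d[p,B^j]$, so $d[p,B^j]=r^jdt$. It follows
that $N=p-p_0+V-\int q\,dB$ is an orthogonal $P^\tau$-local martingale on
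$[0,\tau]$. Thus both differential equations of \eqref{adj} hold on $[0,\tau]$
under $P^\tau$.

Lemma \ref{mom}, applied under $P^\tau$, now gives
$E_P[\Gamma_\tau l_\tau^{-2}]\le C$ with $C$ independent of $\tau$. Therefore
\[
E_P[\Gamma_\tau^{3/2}]=E_P[\bar l_\tau\,\Gamma_\tau^{1/2}l_\tau^{-1}]
\le C^{1/2}\big(E_P[\sup_t\bar l_t^{\,2}]\big)^{1/2}.
\]
Along a localizing sequence the variables $\Gamma_\tau$ are thus uniformly
integrable. So $\Gamma$ is a martingale on $[0,T]$, and we may take $\tau=T$.

With $\tilde P=P^T$, the quadruple $(l,p,q,N)$ solves \eqref{adj} under
$\tilde P$, and it is square integrable by Lemma \ref{mom}. By uniqueness it is
the adjoint solution under $\tilde P$. Since
$(\bar l,\bar p,\bar r)=\Gamma(l,p,r)$ and $\Gamma$ is the density process of
$\tilde P$, formula \eqref{riesz} says that $\Lambda=\Lambda_{\tilde P}$.
\end{proof}

The change of measure in Step 4 cannot be omitted, as the next example shows.

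\begin{example}\label{ex}\rm
Let $n=d=m=1$, $T=2$, $\Sigma=[1,3]$, $U=[0,1]$ and $x_0=0$. Let $\zeta$ be a
$[1,3]$-valued version of $\langle B\rangle_2-\langle B\rangle_1$, and take
\[
b=-yI_{[0,1]}(t),\qquad\sigma=0,\qquad f=-vI_{(1,2]}(t),\qquad\phi=\zeta x.
\]
Proposition \ref{suff}(ii) applies. For $u^*=0$ the state is zero and
$\cP^*=\cP$. The adjoint equation says that $dl=-pI_{[0,1]}dt$ and
$p_t=E_P[\zeta l_1|\cF_t^P]$, and we have $\cL_P(1)=E_P[l_1^P]$.

Let $P_a$ be the law with $\gamma=1$ on $[0,1]$ and $\gamma=a$ on $(1,2]$. Under
a mixture $P$ of such laws, $\zeta$ is independent of $\cF_1$, so
$l_1^P=1/(1+E_P[\zeta])$. For $\bar P=\frac12(P_1+P_3)$ we get
\[
\cL_{\bar P}(1)=\tfrac13<\tfrac38=\tfrac12\big(\cL_{P_1}(1)+\cL_{P_3}(1)\big).
\]
Next let $Q_j$ be the law with $\gamma=1$ on $[0,1]$ which on $(1,2]$ uses
$\gamma=1$ if $B_{1/j}\ge0$, and $\gamma=3$ otherwise. Then $Q_j\to\bar P$
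weakly. Under $Q_j$ we have $l_1=l_{1/j}/(1+\zeta(1-1/j))$ and
$|\log l_{1/j}|\le M/j$. Hence $\cL_{Q_j}(1)\to\frac38$.

So $P\mapsto\cL_P(1)$ is neither concave nor upper semicontinuous on $\cP^*$. In
agreement with Theorem \ref{key}, one checks that
$\frac12(\Lambda_{P_1}+\Lambda_{P_3})=\Lambda_{\tilde P}$ for
$\tilde P=\frac23P_1+\frac13P_3$.
\end{example}

We turn to the variation of the cost. Fix $u\in\cU$, and put $h=u-u^*$ and
$u^\varepsilon=u^*+\varepsilon h$ for $\varepsilon\in(0,1]$. Let
$(X^\varepsilon,Y^\varepsilon,Z^\varepsilon,K^\varepsilon)$ be the corresponding
state, and let $\cP_\varepsilon^*=\{P\in\cP:E_P[K_T^\varepsilon]=0\}$, which is
nonempty. The differences $\hat X=X^\varepsilon-X^*$, \dots,
$\hat K=K^\varepsilon-K^*$ solve \eqref{lin} with data
$\varepsilon D^u+I^\varepsilon$, where $I^\varepsilon=(I_\phi,I_b,I_\sigma,I_f)$
consists of the first order Taylor remainders. By \eqref{du}, for every
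$P\in\cP$,
\begin{equation}\label{exp}
J(u^\varepsilon)-J(u^*)=\varepsilon\cL_P(u)+\Lambda_P(I^\varepsilon)
-E_P\int_0^Tl^PdK^\varepsilon+E_P\int_0^Tl^PdK^*.
\end{equation}
Constants may now depend on $u$ and $u^*$. The observation that $\hat Z$ is of
order $\varepsilon$ under the measures in $\cP^*\cup\cP_\varepsilon^*$ is due to
\cite[Lemma 3.2]{LH}.

\begin{lemma}\label{rem}
Suppose (A1)--(A3) hold. Then, uniformly in $P\in\cP^*\cup\cP_\varepsilon^*$,
\[
E_P\Big[\int_0^T|\hat Z|^2dt+|\hat K_T|^2\Big]\le C\varepsilon^2,\qquad
\Lambda_P(I^\varepsilon)=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.
\]
\end{lemma}

\begin{proof}
Fix $k\in(2,\beta)$. By \eqref{stab} and Theorem \ref{gbsde},
\begin{equation}\label{xy}
\hE\big[\sup_t|\hat X_t|^k\big]+\sup_t\hE|\hat Y_t|^k\le C\varepsilon^k,\qquad
\hE\big[\sup_t|\hat Y_t|^2\big]\le C\varepsilon^2.
\end{equation}
Put $\Theta=|\hat X|+|\hat Y|+\varepsilon|h|$ and $\Xi=\Theta+|\hat Z|$. The
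difference of the two generators is at most $C\Xi$. Under $P$ one of
$K^*,K^\varepsilon$ vanishes, so $\hat K$ is monotone. It\^o's formula for
$|\hat Y|^2$ gives
\[
\underline\sigma^2E_P\int_0^T|\hat Z|^2dt\le E_P\Big[|\hat Y_T|^2
+C\int_0^T|\hat Y|\Xi\,dt+2|\hat K_T|\sup_t|\hat Y_t|\Big].
\]
The backward equation gives
$E_P|\hat K_T|^2\le C\varepsilon^2+CE_P\int_0^T|\hat Z|^2dt$. These two bounds,
\eqref{xy} and Young's inequality prove the first claim.

By (A2),
\[
|I_\phi|\le C\rho(|\hat X_T|)|\hat X_T|,\qquad
|I_b|+|I_\sigma|\le C\rho(\Theta)\Theta,\qquad|I_f|\le C\rho(\Xi)\Xi.
\]
For $a>0$,
\[
\varepsilon^{-2}\hE\int_0^T\rho(\Theta)^2\Theta^2dt\le C\rho(a\varepsilon)^2
+C\hE\int_0^T(\Theta/\varepsilon)^2I_{\{\Theta/\varepsilon>a\}}dt.
\]
By \eqref{xy} and \eqref{ui}, the last term tends to $0$ as $a\to\infty$,
uniformly in $\varepsilon$. The term $I_\phi$ is treated in the same way. Hence
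$\|(I_\phi,I_b,I_\sigma,0)\|_P=o(\varepsilon)$ uniformly in $P$, and \eqref{bd}
applies to this part of $I^\varepsilon$.

For the remaining part, we have $E_P\int_0^T\Xi^2dt\le C\varepsilon^2$. By
Chebyshev's inequality,
$E_P\int_0^T\rho(\Xi)^4dt\le T\rho(\sqrt\varepsilon)^4+C\varepsilon$. H\"older's
inequality and Lemma \ref{mom} with $j=4$ give
\[
E_P\int_0^Tl^P|I_f|dt\le C\varepsilon\big(\rho(\sqrt\varepsilon)^4
+\varepsilon\big)^{1/4}=o(\varepsilon),
\]
which completes the proof.
\end{proof}

\begin{theorem}\label{deriv}
Suppose (A1)--(A3) hold. For all $u^*,u\in\cU$,
\begin{equation}\label{dan}
\lim_{\varepsilon\downarrow0}\frac{J(u^*+\varepsilon(u-u^*))-J(u^*)}{\varepsilon}
=\max_{P\in\cP^*}\cL_P(u)=\inf_{\delta>0}\ \sup_{P\in\cP^{*\delta}}\cL_P(u).
\end{equation}
\end{theorem}

\begin{proof}
The maximum exists because $\mathbb K^*$ is compact and $D^u\in\mathbb D$.
Denote it by $\ell$. We first show that, for any sequence $(P_j)$ in $\cP$,
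\begin{equation}\label{usc}
E_{P_j}|K_T^*|^2\to0\quad\Longrightarrow\quad\limsup_j\cL_{P_j}(u)\le\ell.
\end{equation}
Pass to a subsequence along which the upper limit is a limit, and let
$\Lambda\in\mathbb K$ be a weak$^*$ cluster point of $(\Lambda_{P_j})$. By
\eqref{bd}, $\Lambda(K_T^*,0,0,0)=0$. So $\Lambda\in\mathbb K^*$ by
\eqref{face}, and the limit equals $\Lambda(D^u)\le\ell$.

Use \eqref{exp} with a maximizer $P\in\cP^*$. Since $l^P>0$ and $K^\varepsilon$
is non-increasing, Lemma \ref{rem} gives
$J(u^\varepsilon)-J(u^*)\ge\varepsilon\ell+o(\varepsilon)$. Next use
\eqref{exp} with some $P_\varepsilon\in\cP_\varepsilon^*$. This gives
\[
J(u^\varepsilon)-J(u^*)\le\varepsilon\cL_{P_\varepsilon}(u)+o(\varepsilon),\qquad
E_{P_\varepsilon}|K_T^*|^2=E_{P_\varepsilon}|\hat K_T|^2\le C\varepsilon^2.
\]
The first equality in \eqref{dan} now follows from \eqref{usc}.

The map $P\mapsto E_P|K_T^*|^2$ is uniformly continuous on the compact set $\cP$
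and vanishes on $\cP^*$. So \eqref{usc} applies to every sequence with
$P_j\in\cP^{*1/j}$, and the inf-sup is at most $\ell$. The reverse inequality
holds because $\cP^*\subset\cP^{*\delta}$.
\end{proof}

We can now prove the maximum principle.

\begin{theorem}\label{main}
Suppose (A1)--(A3) hold, and let $u^*\in\cU$ be optimal. Then there is
$P_*\in\cP^*$ such that
\begin{equation}\label{mp}
H_v(t,X_t^*,Y_t^*,Z_t^*,l_t^{P_*},p_t^{P_*},q_t^{P_*},u_t^*)\cdot(v-u_t^*)\ge0
\quad\text{for all }v\in U,\quad dt\times dP_*\text{-a.e.}
\end{equation}
More precisely, for an arbitrary $u^*\in\cU$, such a $P_*$ exists if and only if
the quantity \eqref{dan} is nonnegative for every $u\in\cU$.
\end{theorem}

\begin{proof}
The quantity \eqref{dan} is nonnegative if $u^*$ is optimal. It is also
nonnegative if \eqref{mp} holds for some $P_*\in\cP^*$.

Conversely, suppose it is nonnegative for every $u$. The map
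$(\Lambda,u)\mapsto\Lambda(D^u)$ is affine and continuous in each variable. The
set $\cU$ is convex, and $\mathbb K^*$ is convex and compact by Theorem
\ref{key}. Sion's minimax theorem \cite{S} gives
\[
\max_{\Lambda\in\mathbb K^*}\ \inf_{u\in\cU}\Lambda(D^u)
=\inf_{u\in\cU}\ \max_{\Lambda\in\mathbb K^*}\Lambda(D^u)\ge0.
\]
The maximum on the left is attained, because an infimum of continuous functions
is upper semicontinuous. So there is $P_*\in\cP^*$ with $\cL_{P_*}(u)\ge0$ for
all $u\in\cU$.

Let $v\in U$ and $\eta\in M_G^0$ with $0\le\eta\le1$. The control
$u^*+\eta(v-u^*)$ is admissible, and hence
\[
E_{P_*}\int_0^T\eta_tH_v^{P_*}(t)\cdot(v-u_t^*)dt\ge0.
\]
By density this holds for all progressively measurable $\eta$ with values in
$[0,1]$. Thus the inequality in \eqref{mp} holds a.e.\ for each fixed $v$. Using
a countable dense subset of $U$ and continuity in $v$, we obtain one null set
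for all $v$.
\end{proof}

By Proposition \ref{suff}(i), Theorems \ref{deriv} and \ref{main} apply under
the hypotheses of \cite[Theorem 3.3]{LH}. They contain that theorem and
\cite[Proposition 3.4]{LH}.

\section{Sufficient conditions for optimality}

Under convexity, \eqref{mp} characterizes optimal controls. Sufficiency is
proved as in \cite[Section 4]{LH}, with Lemma \ref{dual} supplying the duality
under (A3).

\begin{theorem}\label{iff}
Suppose (A1)--(A3) hold, $\phi$ is convex in $x$, and $H$ is convex in
$(x,y,z,v)$ for all $l\ge0$, $p$ and $q$. Then $u^*\in\cU$ is optimal if and
only if \eqref{mp} holds for some $P_*\in\cP^*$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{main}. Suppose \eqref{mp} holds, and let $u\in\cU$.
The differences $\hat X=X^u-X^*$, \dots, $\hat K=K^u-K^*$ solve \eqref{lin}. The
data are the increments of the coefficients minus their linear parts in
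$(\hat X,\hat Y,\hat Z)$. Let $H^u$ and $H^*$ be the Hamiltonian along the two
states and controls, both with the adjoint processes under $P_*$. Since $K^*=0$
$P_*$-a.s., formula \eqref{du} gives
\begin{align*}
J(u)-J(u^*)={}&E_{P_*}\Big[l_T^{P_*}\big(\phi(X_T^u)-\phi(X_T^*)
-\phi_x\cdot\hat X_T\big)-\int_0^Tl^{P_*}dK^u\Big]\\
&+E_{P_*}\int_0^T\big(H^u-H^*-H_x^*\cdot\hat X-H_y^*\hat Y-H_z^*\cdot\hat Z\big)dt.
\end{align*}
The first expectation is nonnegative. By convexity, the second is at least
$\cL_{P_*}(u)\ge0$.
\end{proof}

We end with a nonlinear system for which no smallness is needed.

\begin{example}\rm
Let $n=d=m=1$, $U=[-1,1]$ and $a\ge0$, and consider
\[
\left\{
\begin{array}{rl}
dX_t^u=&(u_t-aY_t^u)dt+(1+X_t^u)dB_t,\\
dY_t^u=&-\big[\psi_1(X_t^u)+\psi_2(Y_t^u,Z_t^u)+\frac12u_t^2\big]dt
+Z_t^udB_t+dK_t^u,\\
X_0^u=&x_0,\quad Y_T^u=\phi(X_T^u).
\end{array}\right.
\]
Here $\phi,\psi_1,\psi_2$ are deterministic convex functions with bounded,
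uniformly continuous derivatives, and $\phi,\psi_1$ are nondecreasing. By
Proposition \ref{suff}(ii), (A3) holds for every $a$ and $T$. If $\phi$ is not
constant, \eqref{W} fails for large $a$.

The Hamiltonian is convex and $H_v^P(t)=l_t^P(\mu_t^P+u_t^*)$, where
$\mu^P=p^P/l^P$ solves \eqref{ric}. By Theorem \ref{iff}, a control $u^*$ is
optimal if and only if there is $P_*\in\cP^*$ such that
\[
u_t^*=\max\{-1,\min\{1,-\mu_t^{P_*}\}\},\qquad dt\times dP_*\text{-a.e.}
\]
\end{example}

\end{document}
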